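\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Den}{\operatorname{Den}}

\title{On Flow Representations of Fair Payments in Reward-Penalty-Selection Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gr\"af, Heller and Krumke described the core of a reward-penalty-selection game by network flows. They asked whether the egalitarian allocation can be singled out by requiring almost equal flow values on prescribed edge sets, called homologous sets. We determine how many such sets are needed when costs are linear and, as in their network, capacities are integer combinations of the rewards and penalties. The same is assumed of the allowed deviations. For $n$ players the worst case is exactly $\lfloor n/2\rfloor$: one equal maximum flow problem of polynomial size with this many sets suffices, and no network of any size does with fewer. If every reward and penalty set has at most two players and the size of the network is unrestricted, the exact number is the matching number of the underlying graph. These lower bounds hold for every symmetric rule that selects core vectors, and also for adaptive sequences of flow computations of bounded length. The worst case for the nucleolus is exactly $n-1$ sets. For the Shapley value and networks with at most $m$ edges, where $m\ge n^3$, it is $\Theta(n+n^2/\log m)$.
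\end{abstract}

\section{Introduction}
Suppose that several suppliers provide the raw materials of a manufacturer. A product earns its revenue only if all of its ingredients are present, whereas a package of materials has to be paid for once any part of it is used. In the end, the net profit must be divided among the suppliers. They will expect that no group is better off alone, and that two suppliers with the same role receive the same amount.

Gr\"af, Heller and Krumke~\cite{GHK} model this situation by \emph{reward-penalty-selection games} (RPS games). There are a player set $N=\{1,\dots,n\}$, a family $\mathcal A$ of reward sets and a family $\mathcal B$ of penalty sets, and a coalition $S$ has the value
\begin{align}
v(S)\coloneqq\sum_{A\in\mathcal A:\,A\subseteq S}a_A-\sum_{B\in\mathcal B:\,B\cap S\neq\emptyset}b_B.\label{eq:game}
\end{align}
They prove that these games are convex, give a formula for the Shapley value, and identify the core vectors with the payments induced by the maximum flows of a \emph{profit sharing graph}. This meets the first expectation but not the second, since a maximum flow may hand a joint reward to one of two identical partners. They therefore propose to look for flow representations of fairer payment vectors. In particular, they leave open whether the \emph{egalitarian allocation} (cf.~\cite{DR}) corresponds to \emph{almost equal flows}, in which the flow values within each of several \emph{homologous} edge sets may differ only by a given deviation (cf.~\cite{HHK}).

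With enough homologous sets one can express any linear program (cf.~\cite{Itai}), while the combinatorial algorithms in~\cite{HHK} are designed for a fixed number of them. So the quantity to study is the number of sets. The closest earlier result is due to Heller and Krumke~\cite{HK}. For a class of flow games, they obtain the egalitarian allocation from a sequence of linearly many equal flow problems with one homologous set each. We are not aware of an earlier lower bound.

We allow arbitrary networks with linear costs. From the profit sharing graph we keep only that rewards and penalties enter the data with integer coefficients. In this model we prove the following worst-case numbers of homologous sets.
\begin{center}
\begin{tabular}{lcc}
 & unrestricted size & polynomial size\\\hline
egalitarian allocation & $\lfloor n/2\rfloor$ & $\lfloor n/2\rfloor$\\
nucleolus & $n-1$ & $n-1$\\
Shapley value & $n-1$ & $\Theta(n^2/\log n)$
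\end{tabular}
\end{center}
Thus the correspondence suggested in~\cite{GHK} holds in a larger network, but fails for every fixed number of homologous sets. No symmetric rule that selects core vectors has a better worst case than the egalitarian allocation. The Shapley value, which is the easiest of the three to compute, is the hardest to represent in polynomial size. For reward and penalty sets with at most two players and networks of unrestricted size, we also solve each instance: the egalitarian allocation needs exactly as many homologous sets as a maximum matching has edges.

Both restrictions of the model are needed. With fractional coefficients the Shapley value could be written directly into the capacities, and with quadratic costs the egalitarian allocation needs no homologous set (cf.~\cite{Fuj}). Our lower bounds come from a finite abelian group that records the divisions a rule performs. Divisibility has been used in a similar spirit for neural networks with integer weights (cf.~\cite{HHL}).

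Section~\ref{sec:model} introduces the model and this group. Section~\ref{sec:egal} treats the egalitarian allocation, and Section~\ref{sec:other} the Shapley value and the nucleolus. We end with some open questions.

\section{The Flow Representation of a Payment Rule}\label{sec:model}
A \emph{set system} $(N,\mathcal A,\mathcal B)$ has $n\geq2$ players, $d\coloneqq|\mathcal A|+|\mathcal B|$ non-empty sets, and size $\sigma\coloneqq n+\sum_A|A|+\sum_B|B|$. Each \emph{weight vector} $w=(a,b)\in\N^d$, where $0\in\N$, defines an RPS game by~\eqref{eq:game}. The \emph{core} consists of all $p\in\R^N$ with $p(N)=v(N)$ and $p(S)\ge v(S)$ for all $S\subseteq N$. A coalition is \emph{tight} if $p(S)=v(S)$.

A \emph{rule} assigns a payment vector to every RPS game, and a \emph{core rule} always assigns a core vector. A rule is \emph{symmetric} if players $i,j$ receive the same payment whenever $v(S\cup\{i\})=v(S\cup\{j\})$ for all $S\subseteq N\setminus\{i,j\}$. The three rules above are symmetric core rules.

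\begin{definition}[Almost Equal Flows]
An \emph{almost equal flow problem} consists of a directed multigraph, lower and upper bounds on its edges (possibly infinite), a linear cost function, pairwise disjoint non-empty \emph{homologous sets} $R_1,\dots,R_k$ of edges, and \emph{deviations} $\delta_1,\dots,\delta_k\geq0$. A circulation $f$ within the bounds is feasible if there are \emph{levels} $z_1,\dots,z_k\in\R$ with
\[
z_j\le f(e)\le z_j+\delta_j\qquad\text{for all $j$ and all $e\in R_j$.}
\]
It is \emph{optimal} if it has minimum cost among the feasible circulations.
\end{definition}

An \emph{equal maximum flow problem} is the special case in which all lower bounds and deviations are zero and the value of an $s$-$t$-flow is maximized. As usual, this value is the flow on a return edge of cost $-1$.

\begin{definition}[Flow Representation]\label{def:rep}
Fix a set system. A \emph{flow representation} of a rule is an almost equal flow problem with the following properties.
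\begin{enumerate}[(i)]
\item The graph, the homologous sets and the costs do not depend on $w$. Each finite bound and each deviation is an integer linear combination of the weights plus a real constant.
\item The payment of each player is read off as the flow on a designated edge, or as the difference of the flows on two designated edges.
\item For every $w$ an optimal flow exists, and every optimal flow yields the payment vector of the rule.
\end{enumerate}
If it is an equal maximum flow problem, we call it a \emph{maximum flow representation}.
\end{definition}

All our constructions have deviations zero. The lower bounds hold in a wider model, which also covers iterative methods.

\begin{definition}[Flow Procedure]
A \emph{flow procedure} for a set system is a finite decision tree. Initially it stores the weights and finitely many real constants. In one step it stores the sum or difference of two stored numbers, branches on a comparison, or solves an almost equal flow problem and stores an optimal flow and its levels. The graph and the homologous sets of this problem are fixed at the node of the tree, and its finite bounds and deviations are stored numbers. Its costs may depend on $w$ in any way for which an optimum exists.

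The output consists of $n$ stored numbers and must be correct whichever optimal solutions are returned. The numbers of homologous sets and of edges are added up along a path of the tree and maximized over all paths.
\end{definition}

A flow representation is a procedure that solves one problem. The next lemma is a standard consequence of total unimodularity (cf.~\cite{Sch}).

\begin{lemma}\label{lem:basis}
Suppose an almost equal flow problem with $m$ edges and homologous sets $R_1,\dots,R_k$ has an optimum. Then it has an optimal solution $(f,z)=W^{-1}\beta$, where each entry of $\beta$ is zero, a bound or a deviation, and $W$ is a non-singular integer matrix from a finite list that depends only on the graph and the homologous sets. The quotient of $\Z^{m+k}$ by the lattice spanned by the rows of $W$ can be generated by $k$ elements and has order at most $\prod_j|R_j|$.
\end{lemma}
\begin{proof}
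The feasible pairs $(f,z)$ form a polyhedron, and one of its minimal faces consists of optimal solutions. This face is an affine space obtained by turning some constraints into equations. On it, $f(e)-z_j$ is constant for $e\in R_j$, so $f$ determines $z$. Hence we can add equations $f(e)=0$ until a single point remains. Choose $m+k$ independent equations $W(f,z)=\beta$ that define this point. Each left-hand side is a flow conservation row, a term $f(e)$, or a term $f(e)-z_j$ with $e\in R_j$.

The $m$ columns of $W$ that belong to $f$ consist of rows of an incidence matrix and of unit rows. So they form a totally unimodular matrix of rank $m$, and $W$ has an $m\times m$ minor equal to $\pm1$. Therefore at most $k$ invariant factors in the Smith normal form of $W$ differ from $1$, which bounds the number of generators.

The order of the quotient is $|\det W|$. The column of $z_j$ is a sum of at most $|R_j|$ negative unit vectors, and appending such vectors as columns preserves total unimodularity. Multilinearity gives $|\det W|\le\prod_j|R_j|$.
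\end{proof}

For a matrix $M\in\Q^{n\times d}$ with rows $M_1,\dots,M_n$, we define its \emph{denominator group} as the finite abelian group
\[
\Den(M)\coloneqq(\Z^d+\Z M_1+\dots+\Z M_n)/\Z^d.
\]

\begin{theorem}[Denominator Bound]\label{thm:den}
For every flow procedure there are finitely many pairs $(M,\gamma)\in\Q^{n\times d}\times\R^n$, each belonging to a path of the tree, such that the following holds.
\begin{enumerate}[(i)]
\item For each $w\in\N^d$, one of the vectors $Mw+\gamma$ is a possible output.
\item If $R_1,\dots,R_k$ are the homologous sets on the path of $(M,\gamma)$, then $\Den(M)$ can be generated by $k$ elements and has order at most $\prod_j|R_j|$.
\item If the output is $M_0w$ for all $w\in\N^d$, then $M_0$ is one of the matrices $M$.
\end{enumerate}
\end{theorem}
\begin{proof}
Answer every flow problem as in Lemma~\ref{lem:basis}. A \emph{run} is a path of the tree together with a choice of the defining equations for each problem on it. There are finitely many runs. On a fixed run, every stored number is an affine function of $w$ with linear part in $\Q^d$. In particular the output has the form $Mw+\gamma$, which gives (i).

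Fix a run, and let $\Gamma$ be the group generated by the linear parts of the numbers stored so far. Initially $\Gamma=\Z^d$. Sums, differences and comparisons do not change $\Gamma$. A flow problem adds linear parts $\xi_1,\xi_2,\dots$ and leads to a group $\Gamma'$. The map $y\mapsto\sum_h y_h\xi_h$ from integer vectors to $\Gamma'/\Gamma$ is onto. It vanishes on the rows of $W$, because the entries of $\beta$ have their linear parts in $\Gamma$. So $\Gamma'/\Gamma$ is a quotient of the group in Lemma~\ref{lem:basis}.

Along the run, the numbers of generators add up and the orders multiply. Finally, $\Den(M)$ is a subgroup of the last group $\Gamma/\Z^d$, and a subgroup of a finite abelian group needs no more generators than the group itself. This proves~(ii).

For (iii), the finitely many affine spaces $\{w:Mw+\gamma=M_0w\}$ cover $\N^d$. A product of non-zero affine functions cannot vanish on all of $\N^d$, so one of these spaces is $\R^d$.
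\end{proof}

For constructions with costs we merge the four terminal nodes of the profit sharing graph into one node $o$. The resulting graph $G^\circ$ has edges $(o,A)$ and $(B,o)$ with flow fixed to $a_A$ and $b_B$, and edges $(A,i)$ for $i\in A$ and $(i,B)$ for $i\in B$ with bounds $[0,\infty)$. For each player it has one \emph{payment edge} $(i,o)$ without bounds. The circulations of $G^\circ$ induce exactly the core vectors on the payment edges (cf.~\cite[Theorems 3.2 and 3.3]{GHK}).

\section{Representation of the Egalitarian Allocation}\label{sec:egal}
For $p\in\R^N$ let $p_{(1)}\ge\dots\ge p_{(n)}$ be its sorted entries, and let $T_q(p)\coloneqq p_{(1)}+\dots+p_{(q)}$. We use two known properties of the egalitarian allocation $x$ of a convex game (cf.~\cite{DR,Fuj}).
\begin{enumerate}
\item[(E1)] The vector $x$ lies in the core, and $\{i:x_i\ge z\}$ is tight for each $z\in\R$.
\item[(E2)] Every core vector $p\ne x$ satisfies $T_q(p)\ge T_q(x)$ for all $q$, with strict inequality for some $q<n$.
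\end{enumerate}
Two distinct players are \emph{partners} if some reward or penalty set contains both. Let $\mu$ be the size of a maximum matching in the graph that joins partners, and let $r\coloneqq\lfloor n/2\rfloor$. The \emph{pair system} has the reward sets $\{2j-1,2j\}$ with rewards $a_j$ for $j=1,\dots,r$, and no other sets. It has $\mu=r$.

\begin{theorem}[Lower Bound]\label{thm:lower}
Suppose that all reward and penalty sets have at most two players. Then every flow procedure for a symmetric core rule uses at least $\mu$ homologous sets.
\end{theorem}
\begin{proof}
Choose $\mu$ disjoint reward or penalty sets of size two, with weights $w_1,\dots,w_\mu$, and replace all other weights by the constant $0$. A core vector pays each of these pairs exactly its value $\pm w_j$ and pays zero to all other players. By symmetry, both members of the $j$th pair receive $\pm w_j/2$. This linear map has the denominator group $(\Z/2\Z)^\mu$, which needs $\mu$ generators. Now apply Theorem~\ref{thm:den}.
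\end{proof}

Weaker bounds survive if we ask only for approximate fairness, choose the constraints after seeing the weights, or allow a common denominator.

\begin{theorem}[Relaxed Models]\label{thm:robust}
The following statements hold.
\begin{enumerate}[(i)]
\item Let $\varepsilon>0$. Suppose a flow procedure for the pair system with $m$ edges and $k$ homologous sets always outputs a core vector with $p_{2j-1},p_{2j}\ge\varepsilon a_j$ for all $j$. Then $k\log_2m\ge r$.
\item Fix a graph with bounds and designated edges as in Definition~\ref{def:rep} for the pair system. Suppose that for each $w$ one can choose costs, $k$ homologous sets and arbitrary real deviations such that optimal flows exist and all of them yield the egalitarian allocation. Then $k\ge r/2$. This remains true if the deviations are arbitrary functions of the levels.
\item Let $D,q$ be positive integers such that $q$ does not divide $D$. On $\lfloor n/q\rfloor$ disjoint reward sets of size $q$, a flow procedure for a symmetric core rule needs $\lfloor n/q\rfloor$ homologous sets even if it is also given the vector $w/D$.
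\end{enumerate}
\end{theorem}
\begin{proof}
\begin{enumerate}[(i)]
\item Put $a_j=\tau^j$. One pair $(M,\gamma)$ from Theorem~\ref{thm:den} occurs for infinitely many $\tau\in\N$. For these $\tau$ we have
\[
\varepsilon\tau^j\le\sum_{h=1}^rM_{2j,h}\tau^h+\gamma_{2j}\le(1-\varepsilon)\tau^j.
\]
Hence $M_{2j,h}=0$ for $h>j$, and $0<M_{2j,j}<1$. Take two different subsets of the rows $M_2,M_4,\dots,M_{2r}$, and let $M_{2j}$ be the last row that lies in only one of them. The two row sums differ by $\pm M_{2j,j}\notin\Z$ in coordinate $j$. Thus $2^r\le|\Den(M)|\le m^k$.

\item Given $w=a$, fix the $k$ intervals $[z_j,z_j+\delta_j]$ of an optimal flow, and let $\theta\in\R^{2k}$ list their endpoints. What remains is an ordinary minimum cost circulation problem, all of whose optimal solutions are optimal for the original problem. Lemma~\ref{lem:basis} without homologous sets has $|\det W|=1$. It follows that the payments of the even players satisfy
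\[
a/2=Za+U\theta+\gamma
\]
for one of finitely many triples $(Z,U,\gamma)$ with $Z\in\Z^{r\times r}$. The determinant of $I-2Z$ is odd, so $I/2-Z$ is non-singular. Hence finitely many affine spaces of dimension at most $2k$ cover $\N^r$, and $2k\ge r$.

\item Run the procedure on the weights $Dw$. This is an ordinary flow procedure with input $w$ that pays $Dw_j/q$ to each member of the $j$th set. The denominator group is the product of $\lfloor n/q\rfloor$ copies of a non-trivial cyclic group, and Theorem~\ref{thm:den} applies.\qedhere
\end{enumerate}
\end{proof}

Part (ii) applies to the profit sharing graph itself. Already for six players there are games in which no choice of one homologous set and its deviation singles out the egalitarian allocation.

We turn to the upper bounds. One homologous set for every second player is enough, because a payment that occurs twice occupies an even position in the sorted vector. With costs, this leads to a small extension of $G^\circ$. It uses a variant of the linear program for $T_q$ of Ogryczak and Tamir~\cite{OT}.

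\begin{theorem}[Representation with Costs]\label{thm:cost}
On every set system, the egalitarian allocation has a flow representation with $\lfloor n/2\rfloor$ homologous sets and $O(\sigma+n^2)$ edges.
\end{theorem}
\begin{proof}
Let each payment edge of $G^\circ$ be followed by $r$ stages in series before it reaches $o$. Stage $j$ consists of three edges between the same two nodes: an edge of $R_j$ without bounds, a forward edge of cost $1$, and a backward edge. The last two have bounds $[0,\infty)$. One edge of $R_j$ gets the cost $2j-\frac12$, and all remaining costs are zero.

The possible payment vectors are the core vectors $p$. For given $p$ and $z_j$, the least total cost of the stages with index $j$ is
\[
\Bigl(2j-\tfrac12\Bigr)z_j+\sum_{i\in N}\max\{p_i-z_j,0\}.
\]
This is minimal at $z_j=p_{(2j)}$, where it equals $\frac12(T_{2j-1}(p)+T_{2j}(p))$. So an optimal flow minimizes $\sum_{q=1}^{2r}T_q(p)$ over the core. Since $2r\ge n-1$, property (E2) gives $p=x$.
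\end{proof}

Next we remove the costs. A \emph{flow function} $F(w,z)$, defined for $z\in\R^k_{\ge0}$, is the finite maximum $s$-$t$-flow value of a fixed network with lower bounds zero. Each capacity must be $\infty$, a non-negative integer combination of the weights, or one of the variables $z_j$. By parallel and series composition, sums and minima of flow functions are flow functions. Moreover,
\begin{align}
\max_j\,(F_j-F'_j)=\sum_jF_j-\min_j\Bigl(F'_j+\sum_{h\ne j}F_h\Bigr).\label{eq:max}
\end{align}
So differences of flow functions are closed under maxima and, by changing signs, under minima.

\begin{lemma}\label{lem:assemble}
Let $z^*=z^*(w)\in\R^k_{\ge0}$. Suppose that
\begin{enumerate}[(a)]
\item for each $j$ there are a flow function $H_j(w,z_j)$ and a positive integer $\alpha_j$ such that $H_j-\alpha_jz_j$ has slope at least $1$ for $z_j<z^*_j$ and at most $-1$ for $z_j>z_j^*$,
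\item a rule pays $P_i(w,z^*)-Q_i(w,z^*)$ to player $i$, with flow functions $P_i,Q_i$.
\end{enumerate}
Then the rule has a maximum flow representation with $k$ homologous sets. Its size is polynomial in $\sum_j\alpha_j$ and the total size of the given networks.
\end{lemma}
\begin{proof}
Let $L-1$ be the total number of edges in the networks of all $P_i$ and $Q_i$. Precede each of these networks by a designated edge of infinite capacity. Put them in parallel with $L$ copies of the network of each $H_j$, and add $L\alpha_j$ uncapacitated edges from $t$ to $s$ that belong to $R_j$.

Replace each edge $(u,u')$ of capacity $z_j$ by a new node $u''$ and uncapacitated edges $(u,u'')$, $(u'',u')$ and $(u',u'')$, the second of which belongs to $R_j$. If $R_j$ has level $z_j$, these edges can transport exactly the amounts in $[0,z_j]$ from $u$ to $u'$.

For fixed levels $z\ge0$, the largest net flow from $s$ to $t$ is therefore
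\[
\sum_{i\in N}\bigl(P_i(w,z)+Q_i(w,z)\bigr)+L\sum_{j=1}^k\bigl(H_j(w,z_j)-\alpha_jz_j\bigr).
\]
When we move from $z^*$ to $z$, the first term grows by at most $(L-1)\|z-z^*\|_1$ and the second falls by at least $L\|z-z^*\|_1$. So $z^*$ is the only maximizer. Comparison with $z=0$ shows that the maximum is non-negative. In a maximum flow each parallel part carries its own maximum value, so the designated edges carry $P_i(w,z^*)$ and $Q_i(w,z^*)$.
\end{proof}

\begin{theorem}[Representation by Maximum Flows]\label{thm:maxflow}
On every set system, the egalitarian allocation has
\begin{enumerate}[(i)]
\item a maximum flow representation with $\lfloor n/2\rfloor$ homologous sets whose size is polynomial in $\sigma$,
\item a maximum flow representation with $\mu$ homologous sets.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\bar b\coloneqq\sum_Bb_B$, and put $\tilde v(S)\coloneqq v(S)+\bar b|S|$ and $\tilde x_i\coloneqq x_i+\bar b$. Property (E1) carries over to $\tilde v$ and $\tilde x$. Each marginal contribution $\tilde v(S\cup\{i\})-\tilde v(S)$ is a non-negative integer combination of the weights. In particular $\tilde x_i\ge\tilde v(\{i\})\ge0$. It suffices to verify condition (b) for $\tilde x$, since $\bar b$ can be added to $Q_i$.

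For a number $z\geq 0$, consider the following variant of the profit sharing graph. It has edges $(s,A)$ of capacity $a_A$, edges $(B,t)$ of capacity $b_B$, and uncapacitated edges $(A,h)$ for $h\in A$ and $(h,B)$ for $h\in B$. For each player $h$ it has an edge $(s,h)$ of capacity $\bar b$ and an edge $(h,t)$ of capacity $z$. The cheapest cut with exactly the players of $S$ on the source side has capacity $\kappa-\tilde v(S)+z|S|$, where $\kappa\coloneqq\sum_Aa_A+n\bar b$. By (E1), the maximum flow value is
\begin{align}
K(z)=\kappa-\max_{S\subseteq N}\bigl(\tilde v(S)-z|S|\bigr)=\kappa-\sum_{h\in N}\max\{\tilde x_h-z,0\}.\label{eq:K}
\end{align}
Let $K_i(z)$ be the maximum flow value after the capacity of $(s,i)$ is raised to $\infty$. This restricts the maximum over $S$ in~\eqref{eq:K} to coalitions containing $i$. From $\tilde v(S)\le\tilde x(S)$ we obtain
\[
g_i(z)\coloneqq z+K(z)-K_i(z)\le z+\min\{\tilde x_i-z,0\}=\min\{\tilde x_i,z\},
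\]
with equality if $\{h:\tilde x_h\ge z\}\cup\{i\}$ is tight. By (E1), this shows:
\begin{itemize}
\item[$(*)$] We always have $g_i(z)\le\tilde x_i$. Equality holds if $z=\tilde x_i$, and also if $z$ is the smallest entry of $\tilde x$ larger than $\tilde x_i$.
\end{itemize}

(i) Take $z_j^*\coloneqq\tilde x_{(2j)}$ for $j=1,\dots,r$. By~\eqref{eq:K}, the slope of $K$ is at least $2j$ below $z_j^*$ and at most $2j-1$ above it. So (a) holds with $H_j=2K$ and $\alpha_j=4j-1$. For (b) we claim that
\[
\tilde x_i=\max\{\tilde v(\{i\}),g_i(z_1^*),\dots,g_i(z_r^*)\}.
\]
No term exceeds $\tilde x_i$. If the value $\tilde x_i$ occupies an even position of the sorted vector, then $(*)$ gives equality. Otherwise it occurs only once, in some position $2j+1$. If $j\ge1$, then $z_j^*$ is the next larger entry and $(*)$ applies again. If $j=0$, then $\{i\}$ is tight. This proves the claim. One application of~\eqref{eq:max} yields flow functions $P_i,Q_i$ of polynomial size, and Lemma~\ref{lem:assemble} completes this part.

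(ii) By the Tutte--Berge formula (cf.~\cite{Berge}), there is a set $X\subseteq N$ with
\[
\mu=|X|+\sum_C\lfloor|C|/2\rfloor,
\]
where $C$ ranges over the components of the partner graph after $X$ is deleted. We take the following $\mu$ levels: the entries $\tilde x_h$ with $h\in X$ and, for each $C$, the entries in even positions of the sorted vector $(\tilde x_h)_{h\in C}$.

Fix a player $i$. The sets $U\coloneqq\{h:\tilde x_h>\tilde x_i\}$ and $U'\coloneqq\{h:\tilde x_h\ge\tilde x_i\}$ are tight. To verify (a), we use the well-known formula
\[
\tilde x_i=\max_{S\ni i}\ \min_{S'\subseteq S\setminus\{i\}}\frac{\tilde v(S)-\tilde v(S')}{|S\setminus S'|}.
\]
Indeed, for $S=U'$ each numerator is at least $\tilde x(S\setminus S')\ge\tilde x_i|S\setminus S'|$. For arbitrary $S\ni i$ and $S'=S\cap U$, convexity bounds the numerator by $\tilde v(S\cup U)-\tilde v(U)\le\tilde x(S\setminus U)\le\tilde x_i|S\setminus S'|$.

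The $q$th largest entry of a vector is a maximum of minima of its entries. So each $n!\,z^*_j$ arises from integer linear forms in $w$ by taking maxima and minima. By~\eqref{eq:max}, we have $n!\,z_j^*=F(w)-F'(w)$ for flow functions $F,F'$ that depend only on $w$. Then (a) holds with $H_j=2\min\{F,F'+n!\,z_j\}$ and $\alpha_j=n!$.

For (b), we show that $\tilde x_i$ is one of the levels or a marginal contribution of $i$. Suppose first that $\tilde x_h=\tilde x_i$ for a partner $h$ of $i$. Then one of the two players lies in $X$, or both lie in the same component $C$, where their common value occupies an even position. In either case it is a level. Otherwise $U$ and $U'\setminus\{i\}$ contain the same partners of $i$, so the outer terms of
\[
\tilde v(U\cup\{i\})-\tilde v(U)\le\tilde x_i\le\tilde v(U')-\tilde v(U'\setminus\{i\})
\]
agree, and $\tilde x_i$ is a marginal contribution.

By $(*)$, $\tilde x_i$ is therefore the maximum of $g_i(z)$ over all levels and all marginal contributions $z$ of $i$. Each of these terms is a difference of flow functions. So~\eqref{eq:max} gives (b), and Lemma~\ref{lem:assemble} applies.
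\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:maxflow} together give the exact numbers.

\begin{corollary}
The least number of homologous sets in a flow representation of the egalitarian allocation is $\lfloor n/2\rfloor$ in the worst case over set systems with $n$ players. It equals $\mu$ for every set system whose sets have at most two players.\qed
\end{corollary}

\section{Representation of the Shapley Value and the Nucleolus}\label{sec:other}
The Shapley value of an RPS game splits each reward and penalty equally among the members of its set (cf.~\cite[Theorem 2.7]{GHK}), that is,
\[
\phi_i=\sum_{A\ni i}\frac{a_A}{|A|}-\sum_{B\ni i}\frac{b_B}{|B|}.
\]
So $d$ homologous sets in the profit sharing graph suffice, but $d$ may be exponential in $n$. Let $k(n,m)$ be the least $k$ such that, on every set system with $n$ players, the Shapley value has a flow representation with at most $m$ edges and $k$ homologous sets.

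Let $\Lambda\coloneqq\operatorname{lcm}(1,\dots,n)$, let $\Pi$ be the product of the primes below $n$, and let $\pi(n)$ be the number of primes up to $n$. By the prime number theorem, $\ln\Lambda\sim\ln\Pi\sim n$ and $\pi(n)\sim n/\ln n$ (cf.~\cite{HW}).

\begin{theorem}[Shapley Value]\label{thm:shapley}
For $n\ge3$ and $m\ge n^3$ we have
\[
k(n,m)=\Theta\Bigl(n+\frac{n^2}{\log m}\Bigr),
\]
and $k(n,m)=n-1$ if $m$ is large enough. For each fixed integer $c\ge3$,
\[
k(n,n^c)=(1+o(1))\,\frac{n^2}{(c-2)\ln n}.
\]
The upper bounds are attained by maximum flow representations. The lower bounds hold for flow procedures on a system with $O(n^2/\log n)$ reward sets and no penalty sets.
\end{theorem}
\begin{proof}
We begin with the lower bounds. For every prime $q<n$ and every player $i<n$, choose $C\subseteq N\setminus\{i,n\}$ with $|C|=q-1$, and take $C\cup\{i\}$ and $C\cup\{n\}$ as reward sets. Write $\phi=Mw$. The map $y\mapsto\sum_iy_iM_i$ from $\Z^n$ onto $\Den(M)$ has the kernel
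\[
\{y\in\Z^n:y(A)\equiv0 \pmod{|A|}\text{ for all }A\in\mathcal A\}.
\]
Every $y$ in this kernel satisfies $y_i\equiv y_n$ modulo each prime $q<n$, and hence modulo $\Pi$. So $y\mapsto(y_i-y_n)_{i<n}$ induces a map from $\Den(M)$ onto $(\Z/\Pi\Z)^{n-1}$.

By Theorem~\ref{thm:den}, some path of the procedure has $k\ge n-1$ homologous sets, and these satisfy
\[
\Pi^{n-1}\le\prod_{j=1}^k|R_j|\le(m/k)^k.
\]
The last step is the inequality of arithmetic and geometric means. Thus $k\ln(m/k)\ge(n-1)\ln\Pi\sim n^2$, and in particular $k=\Omega(n^2/\log m)$. For $m=n^c$ this implies $\ln(m/k)\le(c-2+o(1))\ln n$, which gives the stated constant.

For the upper bounds, consider any set system and a factorization $\Lambda=D_1\cdots D_g$ into pairwise coprime integers $D_h\ge2$. All coefficients of $\phi_i$ are multiples of $1/\Lambda$. Partial fractions and efficiency give
\[
\phi_i=y_i^+-y_i^-+\sum_{h=1}^g\frac{y_{ih}}{D_h}\quad(i<n),\qquad
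-\phi_n=y_n^+-y_n^-+\sum_{i<n}\sum_{h=1}^g\frac{y_{ih}}{D_h},
\]
where $y_i^\pm$ and $y_{ih}$ are non-negative integer combinations of the weights.

For each player $i$, create a node $i$, an edge $(s,i)$ of capacity $y_i^+$, an edge $(i,t)$, and an edge $e_i$ from $s$ to $t$ of capacity $y_i^-$. For $i<n$ and each $h$, create a node $u_{ih}$, an edge $(s,u_{ih})$ of capacity $y_{ih}$, and a homologous set of $D_h$ edges leaving $u_{ih}$. One of them goes to node $i$, one to node $n$, and the others to $t$. All unspecified capacities are infinite.

Every maximum flow saturates the edges leaving $s$. Hence $f(i,t)-f(e_i)$ equals $\phi_i$ for $i<n$ and $-\phi_n$ for $i=n$. This representation has $(n-1)g$ homologous sets and $(n-1)\sum_h(D_h+1)+3n$ edges. The choice $g=1$ gives $n-1$ sets.

Now put $Q\coloneqq m/n^2\ge n$. We have $g\le\pi(n)\le n-1$. So if all $D_h$ are at most $Q$, the number of edges is at most $(n-1)^2(Q+1)+3n\le m$. Start with the $\pi(n)$ prime power factors of $\Lambda$, each of which is at most $n$, and merge two factors as long as their product is at most $Q$. In the end all factors but at most one exceed $\sqrt Q$, so $g\le1+2\ln\Lambda/\ln Q$. Since $Q\ge m^{1/3}$, we get $(n-1)g=O(n+n^2/\log m)$. For $m=n^c$ we instead merge the prime powers in groups of $c-2$, which gives $g=\lceil\pi(n)/(c-2)\rceil$.
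\end{proof}

On the system used for the lower bound, one homologous set per reward set is thus optimal, up to a constant factor, among networks of polynomial size.

Finally we consider the nucleolus. For a core vector $p$ and players $i\ne j$, let
\[
\lambda_{ij}(p)\coloneqq\min\{p(S)-v(S):i\in S,\ j\notin S\}\geq0.
\]
Maschler, Peleg and Shapley~\cite{MPS} proved that in a convex game the nucleolus is the only core vector with $\lambda_{ij}=\lambda_{ji}$ for all $i\neq j$. Our construction combines the lexicographic kernel (cf.~\cite{Yarom}) with Kohlberg's idea of replacing a lexicographic objective by rapidly decreasing weights (cf.~\cite{Koh}).

\begin{theorem}[Nucleolus]
On every set system, the nucleolus has a flow representation with $n-1$ homologous sets and $O(n^4\sigma)$ edges. On the system with the reward sets $\{i,n\}$ for $i<n$, every flow procedure for the nucleolus uses at least $n-1$ homologous sets.
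\end{theorem}
\begin{proof}
On the given system, split each reward in half. Then $p(S)-v(S)$ is half the total reward of the sets with exactly one player in $S$. This is the same for $S$ and its complement, so $p$ is the nucleolus. Its denominator group is $(\Z/2\Z)^{n-1}$, and Theorem~\ref{thm:den} gives the lower bound.

For the upper bound, sort the $\ell\coloneqq n(n-1)$ numbers $\lambda_{ij}(p)$ in non-decreasing order, and let $p$ maximize this vector lexicographically over the compact core. Suppose that $\theta\coloneqq\lambda_{ij}<\lambda_{ji}$, and transfer a small amount from $j$ to $i$. The only slacks $p(S)-v(S)$ that fall belong to coalitions containing $j$ but not $i$, and they stay above $\theta$. So we remain in the core, no entry at most $\theta$ falls, the other entries stay above $\theta$, and $\lambda_{ij}$ rises. This contradicts maximality. Hence $p$ is the nucleolus.

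Our network consists of copies of $G^\circ$. For each player $h<n$, the payment edges of $h$ in all copies form the set $R_h$. By flow conservation at the nodes $o$, all copies then carry the same vector $p$. One isolated copy provides the designated edges and forces $p$ into the core.

For each $q=1,\dots,\ell$, we join $\ell$ further copies into a directed cycle, one for each ordered pair $(i,j)$. The cycle enters this copy at node $i$ and leaves it at node $j$, and the copy gets an additional \emph{bypass} edge $(i,j)$. Connecting edges and bypasses have bounds $[0,\infty)$. All connecting edges of the cycle carry the same amount $y_q$. An amount $\tau$ can pass through the copy for $(i,j)$ without using the bypass if and only if moving $\tau$ from $p_i$ to $p_j$ gives a core vector, that is, if $-\lambda_{ji}\le\tau\le\lambda_{ij}$.

Let $\Phi_q$ be $qy_q$ minus the total flow on the bypasses of this cycle. For fixed $p$, its maximum is
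\[
\max_{y\ge0}\Bigl(qy-\sum_{i\ne j}\max\{y-\lambda_{ij}(p),0\}\Bigr),
\]
which is the sum of the $q$ smallest numbers $\lambda_{ij}(p)$. For fixed $p$ the cycles are independent. So $(\Phi_1,\dots,\Phi_\ell)$ has a lexicographic maximum, and every flow attaining it yields the nucleolus.

It remains to find one cost function that works for all $w$. Only the right-hand sides of the constraints depend on $w$, so only finitely many cones of feasible directions occur. Fix finitely many generators for each cone. Choose $\varepsilon>0$ so small that, on each generator, $\Phi\coloneqq\sum_q\varepsilon^q\Phi_q$ has the sign of the first non-zero $\Phi_q$, if there is one. At a lexicographic maximum, every generator of the cone of feasible directions then has $\Phi\le0$, with equality only if all $\Phi_q$ vanish on it. Hence the maximizers of $\Phi$ are exactly the lexicographic maximizers, and we take $-\Phi$ as the cost function.
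\end{proof}

\section{Conclusion and Outlook}
We determined how far the flow description of the core of an RPS game extends to fair payment rules, for linear costs and data with integer coefficients. The egalitarian allocation is the payment vector of the optimal solutions of one equal maximum flow problem of polynomial size. In the worst case this takes exactly $\lfloor n/2\rfloor$ homologous sets, and no symmetric core rule does with fewer. The nucleolus takes $n-1$ sets, and the Shapley value takes $\Theta(n^2/\log n)$ sets in networks of polynomial size.

Some questions remain. Our network with $\mu$ homologous sets is not of polynomial size, and we do not know whether this can be avoided. For larger reward and penalty sets, $\mu$ is only an upper bound, as a single reward set containing all players shows. It would be interesting to know whether the denominator groups of the linear pieces of the egalitarian allocation determine the exact number for every set system. Finally, our representation of the nucleolus uses costs, and we leave open whether $n-1$ sets suffice in a maximum flow representation of polynomial size.

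\end{document}
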